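# On the Model Size of $L_2$-Regularized Linear Models: A Sparsity Oracle Inequality for Kinked Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

On sparse data, the optimum of an $L_2$-regularized support vector machine (SVM) can have zero weights, and the reported savings in storage are around one half. We prove that the savings can be unbounded. Suppose that a fixed classifier $\bar w$ with $k$ nonzero weights has expected total hinge loss $R$ on independent instances. Suppose also that the probabilities of the other features, each conditioned on the label and on all remaining features, obey a Zipf bound with vocabulary exponent $\beta<1$. Then the exact hinge-loss SVM with parameter $C$ has at most
$$k+O\big(1+(k+R+\|\bar w\|^2/C)^\beta\big)$$
nonzero weights in expectation. The hidden constant does not depend on the numbers of instances and features. This follows from an inequality valid for every data distribution and every convex loss that reaches zero with a kink. For the hinge loss the inequality is asymptotically attained, including its leading constant. For the squared hinge loss the conclusion fails even when a single feature classifies perfectly. If the negative instances of each label satisfy the Zipf condition and each instance has boundedly many labels, an exact one-vs-rest hinge-loss model has expected size at most linear in the number of labels plus the size of the data.

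## 1 INTRODUCTION

Linear models on sparse features are cheap to train, but they can be expensive to store when an application needs millions of them. Given $\ell$ instances $(x_i,y_i)$ with features indexed by $0,\dots,n$, we study the unique solution $w^*$ of
$$\min_w\ \frac12\|w\|^2+C\sum_{i=1}^{\ell}\xi(w^Tx_i;y_i),\tag{1}$$
where $C>0$ and $\xi(\cdot\,;y):\mathbb R\to[0,\infty)$ is convex. The main examples are the hinge loss $(1-yu)_+$, also called L1-loss, and its square, called L2-loss.

Moore and DeNero (2011) noticed that a feature has weight zero if it occurs in no support vector. Lin et al. (2026) certified such zeros on real data and identified solvers that preserve them. Their multi-label models take 44–72% of the dense size under L2-loss and 37–65% under L1-loss. These results are obtained after training on a given data set, so two questions about scale remain.

- **(RQ 1)** What determines $\mathrm{nnz}(w^*)$, the number of nonzero weights? Must it grow in proportion to the number of features in the data?
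- **(RQ 2)** Is the advantage of L1-loss over L2-loss only a constant factor?

Counting support vectors does not settle these questions. The usual general-position bounds involve the dimension, which is the quantity we want to avoid. For example, Carmichael and Marron (2017) bound the number of support vectors in the larger class by the size of the smaller class plus the dimension plus one. Steinwart (2003) and Bartlett and Tewari (2007) study the limiting fraction of support vectors for universal kernels. Hsu et al. (2021) show that in high dimension every instance can be a support vector.

Existing routes to a small model use an $L_1$ penalty (Yen et al., 2016, 2017), pruning (Babbar and Schölkopf, 2017), or label trees whose nodes see few features (Lin et al., 2024). The $L_2$ penalty is generally regarded as poor at discarding irrelevant features, a view supported by the worst-case lower bound of Ng (2004).

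We show that on sparse data it can discard almost all of them.

- **An oracle inequality.** For a loss with a kink, we bound the expected numbers of nonzero weights and of support vectors in terms of any fixed reference predictor. Under a conditional Zipf assumption, the bounds depend on the data only through the loss of that predictor and two constants. This assumption allows discrete, dependent and informative features.
- **Sharpness.** For L1-loss the bound is asymptotically attained. There is also a distribution on which L1-loss keeps $O(1)$ weights in expectation, while L2-loss keeps at least half of a growing vocabulary.
- **Multi-label models.** When the negative instances satisfy the assumption, the expected size of an L1-loss one-vs-rest classifier is bounded in terms of its positive instances, however many negatives there are.

To our knowledge, these are the first bounds of this kind for the exact solution of (1).

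**Paper organization.** Section 2 gives an example, and Section 3 defines the conditions on the loss and the data. The main theorem is in Section 4. Section 5 examines its sharpness, Section 6 applies it to multi-label classification, and Section 7 concludes. All proofs are in Appendix A.

## 2 A MOTIVATING EXAMPLE: THE MODEL SIZE DEPENDS ON THE KINK

Fix $\lambda,\beta\in(0,1)$, let $n\ge\ell$, and put $p_j=(\lambda/j)^{1/\beta}$. In the *Zipf model*, the labels are uniform on $\{\pm1\}$. For $j\ge1$, the entry $x_{ij}$ is zero with probability $1-p_j$ and otherwise uniform on $[1,2]$. All these variables are independent. Sous and Winer (2026) use a similar design to study scaling laws.

The expected number of features $j\ge1$ that occur in $s$ instances is
$$V(s)=\sum_{j=1}^n\big(1-(1-p_j)^s\big).$$
For $1\le s\le\ell$ it lies between $(1-e^{-1})\lfloor\lambda s^\beta\rfloor$ and $\lambda s^\beta/(1-\beta)$. This is the familiar power-law growth of a vocabulary (Karlin, 1967).

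Now let $x_{i0}=y_i$, so that feature $0$ classifies perfectly and all others are irrelevant. Table 1 shows what (1) does with the irrelevant features.

**Table 1:** Expected model size for fixed $C$, from Theorem 5.2.

| Loss | $\mathbb E\,\mathrm{nnz}(w^*)$ |
|---|---|
| L2-loss | at least $V(\ell)/2$, of order $\ell^\beta$ |
| L1-loss | bounded in $\ell$ and $n$ |
| $0.01\times$ L1-loss $+\ 0.99\times$ L2-loss | bounded in $\ell$ and $n$ |

All three losses vanish on the same set, so the flat part of the loss cannot explain the difference. What matters is the slope at which the loss reaches zero.

## 3 CONDITIONS ON THE LOSS AND THE DATA

### 3.1 Preliminary: Optimality and Kinked Losses

A vector $w$ solves (1) if and only if there is an $a\in\mathbb R^\ell$ with
$$w=\sum_i a_ix_i,\qquad -a_i/C\in\partial\xi(w^Tx_i;y_i)\quad\forall i.\tag{2}$$
We call such an $a$ a dual solution. In classification, $\alpha_i=y_ia_i$ is the usual dual variable. Since $a$ need not be unique, we let $\#\mathrm{SV}$ be the smallest number of nonzero entries in a dual solution.

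A loss is **$\kappa$-kinked**, where $\kappa>0$, if
$$\xi(u;y)>0,\quad g\in\partial\xi(u;y)\quad\Longrightarrow\quad |g|\ge\kappa .$$
L1-loss and the regression loss $(|u-y|-\tau)_+$ are $1$-kinked. The mixed loss
$$\xi_\theta(u;y)=\theta(1-yu)_++(1-\theta)(1-yu)_+^2,\qquad 0<\theta\le1,\tag{3}$$
is $\theta$-kinked. L2-loss is not kinked. For $\delta>0$ we write
$$\xi^\delta(u;y)=\max_{|t|\le\delta}\xi(u+t;y).$$

### 3.2 How Easily Can a Hidden Feature Be Found?

Let the data matrix $X$, with rows $x_i$, and the labels $y$ have any joint distribution. We say that column $j$ *meets* a set $T$ of instances if $x_{ij}\ne0$ for some $i\in T$. A random set $T$ is *$j$-blind* if it is a measurable function of $y$, the columns other than $j$, and an independent random seed. Define
$$\varphi_j(s)=\sup\big\{\mathbb P(\text{column }j\text{ meets }T):\ T\text{ is }j\text{-blind},\ \mathbb E|T|\le s\big\}.$$
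For a fixed set $F$ of features, the **exposure function** is
$$\Phi(s)=\sum_{j\notin F}\varphi_j(s).$$

Each $\varphi_j$ is nondecreasing and at most $\min(1,s)$. It is concave because the seed can choose between two sets. Hence $\Phi$ is continuous and $\Phi(0)=0$. Moreover, $\Phi(\ell)$ is the expected number of features outside $F$ that occur in the data.

The following condition makes $\Phi$ explicit. Here $x_{i,-j}$ is $x_i$ without coordinate $j$.

**Assumption Z.** The instances are independent. There are constants $c>0$, $\beta\in(0,1)$ and $p_j$ such that, for all $i$ and all $j\notin F$,
$$\Lambda_{ij}:=\mathbb P(x_{ij}\ne0\mid y_i,x_{i,-j})\le p_j\quad\text{almost surely},\tag{4}$$
and
$$\sum_{j\notin F}\min(1,sp_j)\le cs^\beta\quad\forall s>0.\tag{5}$$

Comparison with an integral shows that probabilities $p_j\le(\lambda/j)^{1/\beta}$, $j\ge1$, satisfy (5) with $c=\lambda/(1-\beta)$. Condition (4) holds, for example, if features are independent given the label and a latent topic, and feature $j$ has probability at most $p_j$ under every label and topic. Nothing is assumed about the features in $F$ or about the sizes of the nonzero values.

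**Lemma 3.1.** *Under Assumption Z, $\Phi(s)\le cs^\beta$. If (4) is weakened to $(\mathbb E\Lambda_{ij}^r)^{1/r}\le p_j$ for some $r>1$, then $\Phi(s)\le c\,\ell^{\beta/r}s^{\beta-\beta/r}$.*

## 4 THEORETICAL ANALYSIS ON THE SIZE OF $w^*$

Two estimates suggest themselves. First, there are few support vectors if they contain few features. Those with positive loss each carry a dual variable of size at least $C\kappa$, and those with zero loss are generically linearly independent. Second, few support vectors should contain few features, because the data are sparse.

The second estimate is not automatic, since the support vectors are selected by looking at the features. We therefore delete column $j$ and solve the problem again, which gives a $j$-blind set of support vectors. This adapts the leave-one-out argument (Vapnik, 1995; Gärtner and Welzl, 2001) to columns. Column deletion is also used in high-dimensional regression (El Karoui et al., 2013).

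Deleting one column may change the support vectors completely. We avoid any stability estimate by bounding the largest expected number of support vectors over *all* sets of columns that contain $F$. The two estimates then bound this number in terms of itself.

**Theorem 4.1.** *Let $(X,y)$ have any distribution, and let the loss be $\kappa$-kinked. Fix a set $F$ of $k$ features, a nonrandom vector $\bar w$ supported on $F$, and $\delta>0$. Put*
$$N=\frac1{\kappa\delta}\Big(\mathbb E\sum_{i=1}^\ell\xi^\delta(\bar w^Tx_i;y_i)+\frac{\|\bar w\|^2}{4C}\Big),\tag{6}$$
$$s^*=\max\{s\in[0,\ell]:\ s\le k+N+\Phi(s)\}.\tag{7}$$
*Then*
$$\mathbb E\,\#\{j\notin F:w_j^*\ne0\}\le\Phi(s^*)\qquad\text{and}\qquad\mathbb E\,\#\mathrm{SV}\le s^*.$$
*For L1-loss classification, the same holds with*
$$N=R+\sqrt{qR}+q,\quad\text{where}\quad R=\mathbb E\sum_i(1-y_i\bar w^Tx_i)_+,\quad q=\|\bar w\|^2/C.\tag{8}$$

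The solver is not told $F$ or $\bar w$, so we may take whichever pair gives the best bound. No general-position assumption is made on the data. To solve (7) under Assumption Z, define
$$H(M)=\max\big\{c(2M)^\beta,\ (2c)^{1/(1-\beta)}\big\}.$$

**Corollary 4.2.** *In the setting of Theorem 4.1, under Assumption Z,*
$$\mathbb E\,\mathrm{nnz}(w^*)\le k+H(k+N)\qquad\text{and}\qquad s^*\le k+N+H(k+N).$$
*Under the moment condition of Lemma 3.1, the same holds with $(c,\beta)$ replaced by $(c\ell^{\beta/r},\beta-\beta/r)$ in $H$.*

This answers (RQ 1). Take L1-loss under Assumption Z, with $k$ and $q$ fixed. If $\bar w$ has average loss $R/\ell$, the expected model size is $O(1+R^\beta)$, although the data may contain order $\ell^\beta$ features. If $R=0$, the expected size is bounded. With only an $r$-th moment and bounded $k+N$, the size is $O(\ell^\gamma)$ for $\gamma=\beta/(r-\beta r+\beta)$, which is still less than $\beta$.

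The bound on support vectors also controls prediction.

**Corollary 4.3.** *In the setting of Theorem 4.1, let the instances be i.i.d. The model trained on $\ell-1$ instances has positive loss on a fresh instance with probability at most $s^*/\ell$.*

For example, suppose that Assumption Z holds, $\bar w$ has zero L1-loss, and $C\ge\|\bar w\|^2$. Then the expected test error of the L1-loss SVM is at most $(k+1+H(k+1))/\ell$, whatever the number and magnitude of the other features. This is consistent with Ng (2004), whose argument rotates the data and so does not preserve their sparsity.

The bounds are informative only when there are enough instances. If $\Phi(\ell)\ge\ell$, then $s^*=\ell$ and Theorem 4.1 is trivial. The constant $(2c)^{1/(1-\beta)}$ reflects this crossover, and it can be large for long documents.

## 5 INVESTIGATION: CAN THE THEOREM BE IMPROVED?

### 5.1 The Leading Constant Is Exact

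We make feature $0$ uninformative on $h$ instances. The unit vector $\bar w=e_0$ then has total loss $R=h$.

**Theorem 5.1.** *In the Zipf model, let $x_{i0}=0$ for $i\le h$. For $i>h$, let $x_{i0}=y_iU_i$, where the $U_i$ are uniform on $[1,2]$ and independent of each other and of the remaining data. For L1-loss and fixed $C,\lambda,\beta$,*
$$\mathbb E\,\mathrm{nnz}(w^*)=(1+o(1))\,V(h)\qquad\text{as }h\to\infty,$$
*uniformly over $n\ge\ell\ge h$. The upper bound is the one given by Theorem 4.1.*

Thus the model is as large as the vocabulary of $h$ instances, however many easy instances are added.

### 5.2 The Kink Cannot Be Removed

**Theorem 5.2.** *In the Zipf model, let $x_{i0}=y_i$. Let $\xi(u;y)=\psi(yu)$, where $\psi\ge0$ is convex and vanishes exactly on $[1,\infty)$. For every $\ell$ and $C$:*

1. *If the left derivative of $\psi$ at $1$ is $-\kappa<0$, then $\mathbb E\,\mathrm{nnz}(w^*)\le1+H\big(1+1/(C\kappa)\big)$, with $c=\lambda/(1-\beta)$.*
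2. *If $\psi$ is differentiable, then $\mathbb E\,\mathrm{nnz}(w^*)\ge V(\ell)/2$.*

This answers (RQ 2). On the same data, the expected sizes under L2-loss and L1-loss can differ by a factor of order $\ell^\beta$.

### 5.3 Marginal Frequencies Are Not Enough

**Proposition 5.3.** *Let $x_i=y_i(e_0+e_{j(i)})$ for arbitrary indices $j(i)\ge1$. Then $e_0$ has zero L1-loss, but the L1-loss optimum gives a nonzero weight to every feature that occurs.*

The indices $j(i)$ may be drawn from a Zipf law, so the conditioning in (4) cannot be dropped. Here a hidden feature is easy to locate, because it occurs exactly in the instances that show no other feature $j\ge1$.

## 6 APPLICATION TO MULTI-LABEL CLASSIFICATION

### 6.1 The Size of a One-vs-rest Model

Consider i.i.d. instances with $L$ possible labels, and solve (1) once per label. Let $x_{i0}=1$ be a bias feature. For label $t$, let $\ell_t$ be the number of positive instances and $v_t$ the number of features $j\ge1$ that occur in them. We assume that
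$$\mathbb P(x_{ij}\ne0\mid x_{i,-j},\ \text{instance }i\text{ lacks label }t)\le p_j\qquad\forall t,\ \forall j\ge1,\tag{9}$$
where $\sum_{j\ge1}\min(1,sp_j)\le cs^\beta$ for all $s>0$ and $\beta\in(0,1)$. The bound for label $t$ uses no condition on its positive instances. Let $\mathbb E_t$ denote expectation given the indices and feature vectors of those instances.

**Corollary 6.1.** *Under (9), the classifier $w^{*}_{(t)}$ for label $t$ with the loss (3) satisfies*
$$\mathbb E_t\,\mathrm{nnz}(w^*_{(t)})\le v_t+1+H\Big(v_t+1+\frac{16\ell_t+1/C}{\theta}\Big).$$
*If every instance has at most $b$ labels, the whole model has expected size $O(L+b\,\mathbb E\,\mathrm{nnz}(X))$. The constant depends only on $c,\beta,C,\theta$.*

A dense model instead stores $L$ times the number of features that occur. If $L$ is proportional to $\ell$, the instance length and $b$ are bounded, and the vocabulary has order $\ell^\beta$, the two sizes are $O(\ell)$ and order $\ell^{1+\beta}$.

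Allowing $\theta<1$ may be useful, since Lin et al. (2026) found lower precision under L1-loss on large multi-label sets. If a label has conditional probability $\pi\in(0,1)$, the conditional risk of L1-loss is minimized at $\mathrm{sign}(2\pi-1)$, which cannot rank unlikely labels. For $\theta<1$, the minimizer is $(2\pi-1)(2-\theta)/(2-2\theta)$, clipped to $[-1,1]$. It is strictly increasing for $\pi\in[\eta,1-\eta]$, where $\eta=\theta/(4-2\theta)$. So $\theta$ trades the size bound against the range of probabilities that can be ranked, in the spirit of Bartlett and Tewari (2007).

### 6.2 Normalized Instances

Text instances are often scaled to unit length. The norm can then reveal a hidden feature, so (9) need not survive the scaling. We recover the bound by fixing the bias instead of learning it.

**Theorem 6.2.** *Suppose that i.i.d. raw instances $z_i$, with no bias feature, satisfy (9). Let $x_i=z_i/\|z_i\|$, with $x_i=0$ if $z_i=0$. Solve (1) with the loss $\xi_\theta(w^Tx_i-2;y_i)$. Then*
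$$\mathbb E_t\,\mathrm{nnz}(w^*_{(t)})\le v_t+H(v_t+16\ell_t/\theta).$$

## 7 CONCLUSIONS

With a kinked loss and a conditional Zipf bound, the existence of an accurate sparse predictor of moderate norm forces the exact $L_2$-regularized solution to be small in expectation. The bound is asymptotically exact for L1-loss and fails for L2-loss. The choice of loss can therefore change the growth rate of the model size.

We have not tested Assumption Z on real corpora, and one-hot fields can violate it. Estimating the exposure function on such data, and measuring the accuracy of the mixed loss, are the natural next steps.

## A PROOFS

### A.1 Proof of Lemma 3.1

Let $T$ be $j$-blind with $\mathbb E|T|\le s$. Since the instances are independent, $\Lambda_{ij}$ is also the probability that $x_{ij}\ne0$ given $y$, all other columns, and the seed. Hence
$$\mathbb P(\text{column }j\text{ meets }T)\le\mathbb E\sum_i\mathbf 1[i\in T]\Lambda_{ij}.$$
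Under (4), the right side is at most $sp_j$. Under the moment condition, Hölder's inequality bounds it by $s^{1-1/r}\ell^{1/r}p_j$. Now use $\varphi_j\le1$ and (5). ∎

### A.2 Proof of Theorem 4.1

If $s^*=\ell$, both claims follow from (2). We may thus assume $N<\infty$.

We remove degeneracy by a small perturbation, as is usual in linear programming. Fix $\varepsilon\in(0,\delta)$. Let $\rho=\varepsilon\omega$, where $\omega$ is uniform on $[-1,1]^\ell$ and independent of the data, and put
$$\zeta_i(u)=\xi(u+\rho_i;y_i).$$

For a set $J$ of features outside $F$, let $x_i^J$ be $x_i$ with all coordinates outside $F\cup J$ set to zero. Let $P(J)$ be problem (1) with rows $x_i^J$ and losses $\zeta_i$. Within a given $P(J)$, we write $w$ for its solution, $a$ for a dual solution, and $u_i=w^Tx_i^J$.

**Step 1: General position.** We claim that almost surely, for every $J$, the rows $x_i^J$ for which $\zeta_i$ is not differentiable at $u_i$ are linearly independent.

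Fix the data. Each $\xi(\cdot\,;y_i)$ has countably many points of nondifferentiability. Choose $J$, a set $I$ of linearly dependent rows, and one such point $d_i$ for each $i\in I$. Take $\mu\ne0$ with $\sum_{i\in I}\mu_ix_i^J=0$. If some $w$ satisfies $w^Tx_i^J+\rho_i=d_i$ for all $i\in I$, then
$$\sum_{i\in I}\mu_i(\rho_i-d_i)=0.$$
This event has probability zero. There are countably many choices, so the claim follows.

Consequently the dual solution of $P(J)$ is almost surely unique. Indeed, (2) determines $a_i$ wherever $\zeta_i$ is differentiable at $u_i$. The remaining $a_i$ are determined by $w=\sum_ia_ix_i^J$ and linear independence. Define
$$S(J)=\{i:a_i\ne0\},\qquad K(J)=\{j\in J:\text{column }j\text{ meets }S(J)\}.$$
On the null event where the dual solution of $P(J)$ is not unique, set $S(J)=\emptyset$. By (2), $w$ is almost surely supported on $F\cup K(J)$.

**Step 2: Few instances have positive loss.** Put $g_i=-a_i/C$ and $\bar u_i=\bar w^Tx_i$. Since $\bar w$ is supported on $F$, we have $\bar u_i=\bar w^Tx_i^J$ for every $J$. Let $t_i=(\delta-\varepsilon)\,\mathrm{sign}(g_i)$. By convexity and $\zeta_i\ge0$,
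$$\xi^\delta(\bar u_i;y_i)\ge\zeta_i(\bar u_i+t_i)\ge(\delta-\varepsilon)|g_i|+g_i(\bar u_i-u_i).$$
By (2),
$$\sum_ig_i(\bar u_i-u_i)=\frac{\|w\|^2-w^T\bar w}{C}\ge-\frac{\|\bar w\|^2}{4C}.$$
Let $D(J)$ be the number of $i$ with $\zeta_i(u_i)>0$. Each of them has $|g_i|\ge\kappa$. Summing over $i$ and taking expectations gives
$$\mathbb E\,D(J)\le N_\varepsilon:=\frac{\delta N}{\delta-\varepsilon}\qquad\forall J.\tag{10}$$

**Step 3: The features bound the other support vectors.** Suppose $a_i\ne0$ and $\zeta_i(u_i)=0$. Then both $0$ and $g_i\ne0$ are subgradients at $u_i$, so $\zeta_i$ is not differentiable there. By Step 1 these rows are linearly independent. They belong to $S(J)$ and hence are supported on $F\cup K(J)$. Therefore
$$|S(J)|\le D(J)+k+|K(J)|.\tag{11}$$

**Step 4: Deleting a column.** We claim that almost surely
$$j\in K(J)\quad\Longrightarrow\quad\text{column }j\text{ meets }S(J\setminus\{j\}).\tag{12}$$
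Let $(w,a)$ solve $P(J\setminus\{j\})$, so that $w_j=0$, and suppose that column $j$ does not meet $S(J\setminus\{j\})$. Restoring the column changes no decision value, and $\sum_ia_ix_{ij}=0=w_j$. Thus $(w,a)$ satisfies (2) for $P(J)$. By uniqueness, $S(J)=S(J\setminus\{j\})$, and so $j\notin K(J)$.

**Step 5: Combining the estimates.** Let
$$\sigma=\max_J\mathbb E|S(J)|\le\ell.$$
The set $S(J\setminus\{j\})$ is $j$-blind, with seed $\omega$, and its expected size is at most $\sigma$. By (12),
$$\mathbb E|K(J)|\le\sum_{j\in J}\varphi_j(\sigma)\le\Phi(\sigma)\qquad\forall J.$$
Take expectations in (11), use (10), and maximize over $J$. We obtain
$$\sigma\le k+N_\varepsilon+\Phi(\sigma).$$
Hence $\sigma\le s_\varepsilon$, where $s_\varepsilon$ is defined by (7) with $N_\varepsilon$ in place of $N$. For the set $J_0$ of all features outside $F$, this gives
$$\mathbb E|S(J_0)|\le s_\varepsilon,\qquad\mathbb E|K(J_0)|\le\Phi(s_\varepsilon).\tag{13}$$

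**Step 6: Removing the perturbation.** Let $\varepsilon\downarrow0$ along a sequence. The numbers $s_\varepsilon\ge s^*$ are nonincreasing along it. By continuity their limit satisfies the inequality in (7), so the limit is $s^*$.

Fix the data and $\omega$, and let $(w^\varepsilon,a^\varepsilon)$ solve $P(J_0)$. Comparison with the objective at zero shows that $w^\varepsilon$ is bounded. Then $a^\varepsilon$ is bounded too, because a finite convex function has bounded subgradients on bounded sets. Its subdifferential has a closed graph, so every limit point of $(w^\varepsilon,a^\varepsilon)$ satisfies (2) for the original problem.

A coordinate that is nonzero in a limit is eventually nonzero along the corresponding subsequence. Thus
$$\#\{j\notin F:w_j^*\ne0\}\le\liminf|K(J_0)|,\qquad\#\mathrm{SV}\le\liminf|S(J_0)|.$$
Fatou's lemma and (13) prove both bounds.

**Step 7: L1-loss.** If $q=0$, then $R=\ell$ and $s^*=\ell$. Otherwise apply the result to the reference $(1+\delta)\bar w$. Since $\xi^\delta((1+\delta)u;y)=(1+\delta)(1-yu)_+$, the quantity (6) becomes
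$$R+\frac q2+\frac{R+q/4}{\delta}+\frac{q\delta}4 .$$
Its minimum over $\delta>0$ is $R+q/2+\sqrt{q(R+q/4)}\le R+\sqrt{qR}+q$. Increasing $N$ only weakens the bounds, so (8) is admissible. ∎

### A.3 Proofs of Corollaries 4.2 and 4.3

Let $M=k+N$ and $Z=\Phi(s^*)$. By (7) and Lemma 3.1, $s^*\le M+Z$ and $Z\le c(M+Z)^\beta$. If $Z\le M$, then $Z\le c(2M)^\beta$. Otherwise $Z\le2cZ^\beta$, so $Z\le(2c)^{1/(1-\beta)}$. In both cases $Z\le H(M)$. The moment version is identical. This proves Corollary 4.2.

For Corollary 4.3, take a dual solution with $\#\mathrm{SV}$ nonzero entries. If $a_i=0$, then $w^*$ also solves the problem without instance $i$. Its loss on that instance is zero, because the loss is kinked and $0$ is a subgradient. So at most $\#\mathrm{SV}$ of the $\ell$ leave-one-out models have positive loss on the omitted instance. Take expectations and use exchangeability. ∎

### A.4 A Lemma for the Lower Bounds

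**Lemma A.1.** *Take the data of Theorem 5.1 or 5.2, and let $j\ge1$. Suppose that (1) without column $j$ almost surely has a unique dual solution, with support $S_j$. Then for $1\le m\le\ell$,*
$$\mathbb P(w_j^*\ne0)\ge\frac{\mathbb E\min(|S_j|,m)}{m}\,\big(1-(1-p_j)^m\big).$$

*Proof.* Call that dual solution $a$. If $w_j^*=0$, any dual solution of the full problem also satisfies (2) without column $j$, so it equals $a$. Hence $\sum_ia_ix_{ij}=0$.

Column $j$ is independent of $a$, and its nonzero values are independent and have densities. The sum is therefore almost surely nonzero when the column meets $S_j$. It follows that
$$\mathbb P(w_j^*\ne0)\ge\mathbb E\big[1-(1-p_j)^{|S_j|}\big].$$
Finally, $s\mapsto1-(1-p_j)^s$ is increasing, concave, and zero at zero. ∎

### A.5 Proof of Theorem 5.1

**Upper bound.** Take $F=\{0\}$ and $\bar w=e_0$ in (8). Then $R=h$ and $q=1/C$, so Corollary 4.2 gives $s^*\le(1+o(1))h$.

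A $j$-blind set is independent of column $j$, and so Jensen's inequality gives $\Phi\le V$. The function $V$ is increasing and concave, $V(0)=0$, and $V(h)\to\infty$. Hence $1+\Phi(s^*)\le(1+o(1))V(h)$.

**Lower bound.** Fix $j\ge1$ and delete column $j$. We first check that the dual solution is almost surely unique. Write each nonzero row as $y_ix_i=t_iz_i$, with $\|z_i\|=1$ and $t_i>0$. Given the labels, the zero pattern and all $z_i$, the $t_i$ are independent and have densities.

Rows with margin exactly one satisfy $w^Tz_i=1/t_i$. A linear dependence among their $z_i$ would impose a fixed nontrivial linear relation on the $1/t_i$, which has probability zero. These rows are thus linearly independent, and uniqueness follows as in Step 1.

Let $(w,a)$ be the solution, and put $u_i=w^Tx_i$ and $\alpha_i=y_ia_i\in[0,C]$. By (2), $\alpha_i(1-y_iu_i)=C(1-y_iu_i)_+$. Summing gives
$$C|S_j|\ge\sum_i\alpha_i=\|w\|^2+C\sum_i(1-y_iu_i)_+ .$$
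Let $\hat u_i$ be $u_i$ clipped to $[-1,1]$. Since $(1-y_iu_i)_+\ge1-y_i\hat u_i$,
$$|S_j|\ge h-\sum_{i\le h}y_i\hat u_i.\tag{14}$$

Condition on the first $h$ feature vectors, which are independent of the labels. Let $d$ be the number of features that occur in them, so $\mathbb Ed\le V(h)$. Let $\mathcal A$ be the family of sets $\{i\le h:v^Tx_i>1\}$, as $v$ varies. Shrinking $v$ slightly removes all ties without changing this set. Since $h$ hyperplanes cut $\mathbb R^d$ into at most $(h+1)^d$ regions, $|\mathcal A|\le(h+1)^d$.

Let $\mathcal B=\{\mathbf 1_A-\mathbf 1_{A'}:A,A'\in\mathcal A\}$. The identity
$$\hat u_i=\int_0^1\big(\mathbf 1[u_i>t]-\mathbf 1[-u_i>t]\big)\,dt$$
shows that the sum in (14) is at most
$$G=\max_{\nu\in\mathcal B}\sum_{i\le h}y_i\nu_i\ge0.$$

The finite-class lemma of Massart (2000) states that, for independent uniform signs, such a maximum has expectation at most $\max_{\nu\in\mathcal B}\|\nu\|\sqrt{2\ln|\mathcal B|}$. Here this is at most $2\sqrt{hd\ln(h+1)}$. By (14) and Jensen's inequality,
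$$\mathbb E\min(|S_j|,h)\ge h-\mathbb EG\ge h-2\sqrt{hV(h)\ln(h+1)}.$$
Apply Lemma A.1 with $m=h$ and sum over $j$:
$$\mathbb E\,\mathrm{nnz}(w^*)\ge\Big(1-2\sqrt{V(h)\ln(h+1)/h}\Big)V(h).$$
Since $V(h)\le\lambda h^\beta/(1-\beta)$, the first factor tends to one uniformly. ∎

### A.6 Proof of Theorem 5.2

In case 1, the loss is $\kappa$-kinked by convexity. Take $F=\{0\}$, $\bar w=2e_0$ and $\delta=1$. Then $N=1/(C\kappa)$, and Corollary 4.2 applies.

In case 2, dual solutions are unique, and an instance is a support vector exactly when its margin is below one. Fix $i$ and $j\ge1$. Let $v$ solve the problem with both row $i$ and column $j$ deleted, and let $\alpha_t\ge0$ be its dual variables. Then $v_0=\sum_t\alpha_t$. Either $v=0$, or
$$v_0^2\le\|v\|^2=\sum_t\alpha_ty_tv^Tx_t<\sum_t\alpha_t=v_0.$$
In both cases $v_0<1$.

The margin of instance $i$ under $v$ is $v_0+y_iQ$, where $Q=\sum_{j'\ge1}v_{j'}x_{ij'}$. The label $y_i$ is independent of $(v_0,Q)$, so this margin is below one with probability at least $1/2$.

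In that event $i\in S_j$. Otherwise the solution without column $j$ would equal $v$ and would give instance $i$ a margin of at least one. Thus $\mathbb E|S_j|\ge\ell/2$. Apply Lemma A.1 with $m=\ell$ and sum over $j$. ∎

### A.7 Proof of Proposition 5.3

By (2), $w_0^*=\sum_i\alpha_i$ and $w_j^*=\sum_{i:j(i)=j}\alpha_i$, with $\alpha_i\ge0$. Some $\alpha_i$ is positive, since $w=0$ would force $\alpha_i=C$ for all $i$. For that instance, $w_0^*+w_{j(i)}^*\le1$ and $w^*_{j(i)}>0$. Hence $0<w_0^*<1$.

If a feature $j\ge1$ that occurs had $w_j^*=0$, its instances would have margin $w_0^*<1$. Their dual variables would then equal $C$, which contradicts $w_j^*=0$. ∎

### A.8 Proofs of Corollary 6.1 and Theorem 6.2

**Corollary 6.1.** Condition on the positive instances of label $t$. Let $F$ consist of feature $0$ and their $v_t$ features. The negative instances remain independent, and columns outside $F$ vanish on the positives. Thus (9) gives Assumption Z.

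Take $\bar w=-2e_0$ and $\delta=1$. Then $\xi_\theta^\delta$ is zero on a negative instance and equals $4\theta+16(1-\theta)\le16$ on a positive one. So $N\le(16\ell_t+1/C)/\theta$, and Corollary 4.2 gives the first claim. The second follows from $H(M)=O(1+M)$ and $\sum_t(v_t+\ell_t)\le b\,\mathrm{nnz}(X)$, where $\mathrm{nnz}(X)$ includes the bias entries. ∎

**Theorem 6.2.** Condition in the same way, and let $F$ be the $v_t$ features of the positive instances. Repeat Appendix A.2 with $\bar w=0$, $\delta=1$, and the exposure function of the raw data. Now define $x_i^J$ by restricting $z_i$ to $F\cup J$ and *then* normalizing.

Steps 1 and 3 hold for these rows without change. Step 2 holds with $N\le16\ell_t/\theta$, because $\bar w^Tx_i^J=0$ for every $J$.

For Step 4, let $(w,a)$ solve $P(J\setminus\{j\})$, and suppose that column $j$ does not meet $S(J\setminus\{j\})$. Restoring the column changes only negative rows with $a_i=0$. For each such row, it multiplies $u_i$ by a factor $\chi_i\in[0,1]$.

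On a negative row, $a_i=0$ satisfies (2) exactly when $u_i+\rho_i\le1$. Since also $\rho_i<1$, we get $\chi_iu_i+\rho_i\le1$. Hence $(w,a)$ satisfies (2) for $P(J)$, and (12) follows as before.

Finally, $S(J\setminus\{j\})$ is $j$-blind for the raw data. Steps 5 and 6, followed by the calculation in Appendix A.3, give the stated bound. ∎
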